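# Random Flooding Determines the Optimal Accuracy of Distributed Differentiation under Uniform-Type Link Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents estimates a leader's signal and its first $m$ derivatives, knowing a bound $L$ on the next derivative and a bound on the initial state. At each tick of a common clock, every agent broadcasts one scalar, its estimate of the signal. Links add independent noise with known bounds and a density that is uniform or, more generally, of bounded variation and bounded away from zero near both ends of its range.

We determine the best accuracy attainable by any causal protocol on directed, time-varying networks, up to constants that do not depend on the network. Let $T_*$ be the least time in which a random flood reaches all agents when each link opens with probability $\min\{1,LT_*^{m+1}/\text{noise bound}\}$ per sample. Taking the largest error over agents and over a window of length $T_*$, no protocol estimates the signal more accurately than order $LT_*^{m+1}$. An anonymous protocol with one tuning parameter attains order $LT_*^{m+1-\mu}$ for every derivative $\mu\le m$.

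On a fixed graph with small sampling step $\Delta$, the optimal signal error has order $L^{1/(m+2)}(\Theta\Delta)^{(m+1)/(m+2)}$, where $\Theta$ is the mean flooding time of first-passage percolation. For Gaussian noise, we obtain matching bounds in probability on fixed undirected graphs of bounded degree.

## 1 Introduction

A distributed differentiator lets every agent of a network estimate the derivatives of a signal that only some agents observe. Aldana-López, Gómez-Gutiérrez, Usai and Haimovich [1] obtained one of arbitrary order from Levant's robust exact differentiator [2]. Their agents exchange only their estimates of the signal and need not know who the leader is. On a fixed undirected graph, they give errors of order $\bar\varepsilon^{(m+1-\mu)/(m+1)}$ when the leader is measured with noise bounded by $\bar\varepsilon$, and of order $\Delta^{m+1-\mu}$ under sampling. The constants depend on the graph in an unspecified way.

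A Lyapunov analysis and a gain design for that protocol at every order were later given in [3]. Directed graphs are considered in [4], and optimal worst-case differentiation with a single sensor is developed in [5]. These works do not determine how accurate a network can be when its links are noisy.

Random link noise has mainly been studied for linear protocols [6–9], where effective resistances and random walks govern the error. Allowing all protocols raises a further issue. The broadcast scalar is both an estimate and the only carrier of information. An agent that moves it far from the leader's signal is heard quickly through the noise, but is inaccurate. An agent that keeps it close is heard slowly, and its neighbors fall behind the leader. We show that a percolation process resolves this conflict, for a class of noise that includes the uniform noise used in the experiments of [1].

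The contributions are the following.

- **A lower bound and a matching protocol (Theorem 1).** The graph may be directed and time-varying, and each link has its own noise bound. The lower bound covers nonlinear, randomized protocols that know the whole network. In the matching protocol, all agents run the same rule and do not identify the leader.
- **A closed formula (Theorem 2).** On fixed graphs with fast sampling, the network enters through one number $\Theta$. The formula is sharp for every derivative among protocols whose signal error has optimal order. The errors vanish with $\Delta$ at a fixed noise level, which is not the case for the protocol of [1] with fixed gains (Proposition 1).
- **A protocol with no network information (Corollary 1).** On fixed graphs with equal noise bounds, the tuning parameter can be removed at the cost of a factor $O(\log^2(2N))$ in $T_*$, where $N$ is the number of agents.
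- **Gaussian noise (Theorem 3).** We find the optimal order, in probability, on fixed undirected graphs of bounded degree. Here the protocol depends on the network.

Table 1 compares the settings.

| Work | Graph | Noise | Bound for all protocols |
|---|---|---|---|
| [1] | fixed, undirected | bounded, on leader links | no |
| [3] | fixed, undirected | none | no |
| [5] | one sensor | bounded | yes |
| [8, 9] | lattices | random | no, linear protocols |
| Theorems 1, 2 | directed; time-varying in Theorem 1 | uniform-type, on any links | yes, matched |
| Theorem 3 | undirected, bounded degree | Gaussian | yes, matched |

*Table 1. Accuracy results for differentiation and leader following.*

Several ingredients have precedents. For one sensor, the fast rates permitted by noise with sharp edges are known in statistics [10]. Distributed set-membership estimation and max-consensus over noisy links appear in [11, 12], and recovery by coarsening a quantizer appears in [13]. Our lower bounds use disagreement percolation [14] and its information-theoretic counterpart [15, 16], applied to distributed computation in [17]. The flooding time of first-passage percolation is studied in [18]. To our knowledge, the characterization of the tracking error by flooding, and the protocol that attains it, are new.

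Section 2 presents the problem, the protocol and the main theorem. Section 3 treats fixed graphs, tuning and other noise models. Section 4 gives examples and Section 5 concludes.

**Notation:** Throughout, $m\ge1$ and $n=m+1$. We write $\lfloor z\rfloor_h$ and $\lceil z\rceil_h$ for rounding down and up to $h\mathbb Z$. For a random variable, $\|Z\|_2=(\mathbb E Z^2)^{1/2}$. Total variation distance is $d_{\rm TV}$, and $\asymp$ denotes equality up to constant factors.

## 2 Main result

### 2.1 Problem statement and proposed protocol

A signal $u:[0,\infty)\to\mathbb R$ is *admissible* if $u^{(m)}$ is $L$-Lipschitz and $|u^{(\mu)}(0)|\le R$ for $\mu=0,\dots,m$. The constants $L>0$ and $R\ge0$ are known. The value of $R$ will affect only the transient.

The agents are $1,\dots,N$. Node $0$ is the leader, and we set $x_{0,0}[k]=u(k\Delta)$. At sample $k$, agent $i$ holds estimates $x_{i,\mu}[k]$ of $u^{(\mu)}(k\Delta)$ and broadcasts $x_{i,0}[k]$. The directed links present at that sample form a deterministic set $\mathcal E[k]$. For each $(j,i)\in\mathcal E[k]$, agent $i$ reads

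$$
y_{ij}[k]=x_{j,0}[k]+\bar\varepsilon_{ij}\,\xi_{ij}[k], \tag{1}
$$

where $\bar\varepsilon_{ij}\ge0$ is known to agent $i$. In [1], only the links from the leader are noisy.

**Assumption 1.** The variables $\xi_{ij}[k]$ are independent copies of a variable $\xi\in[-1,1]$. There is $\kappa\ge1$ such that, for all $a>0$,

$$
d_{\rm TV}(\xi,\xi+a)\le\kappa a,\qquad
\min\{\mathbb P(\xi\ge1-a),\ \mathbb P(\xi\le a-1)\}\ge\min\{1,a/\kappa\}.
$$

Uniform noise satisfies this with $\kappa=2$. It is also the error of a sensor that quantizes with subtractive dither [19]. Any density of bounded variation that is bounded away from zero near $\pm1$, such as a truncated Gaussian, satisfies the assumption for some $\kappa$.

A *protocol* expresses each $x_{i,\mu}[k]$ as a measurable function of the readings of agent $i$ before sample $k$ and of a shared random seed, independent of the noise. These functions may depend on $i$, on $k$, on all parameters and on the entire graph sequence. For a sampling instant $t$ and a window length $W\ge0$, define

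$$
e_\mu(t,W)=\max_{i}\ \max_{k\Delta\in[t,t+W]}|x_{i,\mu}[k]-u^{(\mu)}(k\Delta)|,
\qquad
\mathcal A_\mu(W)=\sup_{u}\ \limsup_{t\to\infty}\|e_\mu(t,W)\|_2 ,
$$

where the supremum is over admissible signals.

**The protocol.** Its only tuning parameter is an integer $F\ge1$. Put $\tau=2F\Delta$ and $t_b=b\tau$. *Block* $b\ge0$ consists of the $2F$ samples in $[t_b,t_b+\tau)$. Its *level* is the largest $s$ such that $2^s$ divides $b+1$. Blocks of level $s$ recur with period $T_s$ and use a grid of size $h_s$, where

$$
T_s=2^{s+1}\tau,\qquad h_s=LT_s^{\,n}.
$$

Agent $i$ keeps intervals $[\underline x_{i,\mu},\bar x_{i,\mu}]$ for $\mu=0,\dots,m$, initially $[-R,R]$. For $\mu\ge1$, the estimate $x_{i,\mu}$ is the midpoint. Let $\Pi_i$ be the projection onto the current interval for $\mu=0$. The agent performs three operations.

*Prediction.* At every sample,

$$
\bar x_{i,\mu}[k+1]=\sum_{\nu=0}^{m-\mu}\frac{\Delta^\nu}{\nu!}\bar x_{i,\mu+\nu}[k]+\frac{L\Delta^{n-\mu}}{(n-\mu)!}. \tag{2}
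$$

The lower endpoints follow the same rule with $-L$ in place of $L$.

*Exchange.* At the start of a block $b$ of level $s$, the agent sets $h=h_s$, $\underline z_i=\underline x_{i,0}$ and $\bar z_i=\bar x_{i,0}$. From its intervals at that instant, it forms

$$
\underline g_i(\theta)=\sum_{\mu=1}^m\underline x_{i,\mu}\frac{\theta^\mu}{\mu!}-\frac{L\theta^n}{n!},\qquad
\bar g_i(\theta)=\sum_{\mu=1}^m\bar x_{i,\mu}\frac{\theta^\mu}{\mu!}+\frac{L\theta^n}{n!}.
$$

Write $\theta=k\Delta-t_b$. At each of the first $F$ samples of the block, it broadcasts and then updates according to

$$
x_{i,0}[k]=\Pi_i\big(\underline z_i+\underline g_i(\theta)\big),\qquad
\underline z_i\leftarrow\max\Big\{\underline z_i,\ \max_j\big\lceil y_{ij}[k]-\bar\varepsilon_{ij}-\bar g_i(\theta)\big\rceil_h\Big\}. \tag{3}
$$

At each of the last $F$ samples, it uses

$$
x_{i,0}[k]=\Pi_i\big(\bar z_i+\bar g_i(\theta)\big),\qquad
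\bar z_i\leftarrow\min\Big\{\bar z_i,\ \min_j\big\lfloor y_{ij}[k]+\bar\varepsilon_{ij}-\underline g_i(\theta)\big\rfloor_h\Big\}. \tag{4}
$$

Here $j$ ranges over the nodes heard at sample $k$. When the block ends, the agent records the interval $J=[\underline z_i-h,\bar z_i+h]$.

*Correction.* Suppose at least $n$ blocks of level $s$ have now ended. Let $J_0,\dots,J_m$ be the records of the last $n$ of them, and let $\psi_0,\dots,\psi_m$ be the Lagrange basis polynomials for their starting times. At $t=t_b+\tau$, the agent intersects its $\mu$-th interval with

$$
\sum_{l=0}^m\psi_l^{(\mu)}(t)\,J_l+L(nT_s)^{n-\mu}[-1,1],\qquad \mu=0,\dots,m. \tag{5}
$$

Rounding prevents losses from accumulating along a path: a single reading whose noise is near its extreme transfers a grid value exactly. The higher levels restore accuracy after an unsuccessful exchange. The projection keeps these coarse exchanges from disturbing an agent that is already accurate.

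### 2.2 Main theorem

For $a>0$, let $p_{ij}(a)=\min\{1,a/\bar\varepsilon_{ij}\}$, with value $1$ on noiseless links. Set $p_{ij}(0)=0$.

**Definition 1.** In the *flood of amplitude $a$* started at sample $k_0$, only the leader is initially informed. Each link $(j,i)\in\mathcal E[k]$ is open independently with probability $p_{ij}(a)$. If it is open and $j$ is informed at sample $k$, then $i$ is informed from sample $k+1$ on.

Let $\Phi(a)\in\{1,2,\dots,\infty\}$ be the least $\ell$ such that, for all sufficiently large $k_0$, all agents are informed at sample $k_0+\ell$ with probability at least $1/2$. The *flooding horizon* is

$$
T_*=\inf\{T>0:\ \Delta\,\Phi(LT^n)\le T\}. \tag{6}
$$

Since $\Phi$ is nonincreasing, the inequality in (6) holds for all $T>T_*$ and fails for all $T<T_*$. Also, $T_*\ge\Delta$. The horizon is finite whenever the leader can reach all agents within a fixed number of samples, from every starting time, along links used in temporal order.

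**Theorem 1.** *Let Assumption 1 hold and let $T_*<\infty$.*

1. *Every protocol satisfies*
$$
\mathcal A_0(T_*)\ge\frac{LT_*^{\,n}}{2^{n+3}\kappa\,n!}.
$$
2. *Let $C_0=\max\{\kappa,6n+10\}$. There is $C_1$, depending only on $m$, such that the protocol (2)–(5) with $F\Delta\ge C_0T_*$ satisfies*
$$
\mathcal A_\mu(F\Delta)\le C_1L(F\Delta)^{n-\mu},\qquad \mu=0,\dots,m.
$$

*In particular, the infimum of $\mathcal A_0(T_*)$ over all protocols is $\asymp LT_*^{\,n}$. The choice $F=\lceil C_0T_*/\Delta\rceil$ attains this order and gives $\mathcal A_\mu(T_*)=O(LT_*^{\,n-\mu})$ for every $\mu$. The constants depend only on $m$ and $\kappa$.*

### 2.3 Proof of the main result

#### 2.3.1 Proof of the lower bound

Given an admissible $v$, a time $t_0$ and $\lambda\in(0,L]$, the *branches* $v^\pm$ agree with $v$ on $[0,t_0]$ and have $n$-th derivative $\pm\lambda$ afterwards. Both are admissible. Superscripts $\pm$ refer to the executions driven by them.

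Put $T=T_*/2$ and $\ell=\lfloor T/\Delta\rfloor$. By (6), $\ell<\Phi(LT^n)$. Hence there are infinitely many $k_0$ for which the flood of amplitude $LT^n$ started at $k_0$ is incomplete at sample $k_0+\ell$ with probability at least $1/2$. This is also true when $\ell=0$.

Fix such a $k_0\ge1$ and any admissible $v$. Branch at $t_0=(k_0+\ell)\Delta-T$ with $\lambda=L/(4\kappa)$. The branches agree at all samples before $k_0$. Up to sample $k_0+\ell$, they differ by at most

$$
\delta=\frac{LT^n}{2\kappa\,n!},
$$

with equality at that sample. Let $B^\pm$ be the event that some agent has a signal error of at least $\delta/2$ at one of the samples $k_0,\dots,k_0+\ell$.

Take independent uniform variables $U_{ij}[k]$ on $[0,1]$. By Lemma 4 in the Appendix, the executions can be coupled so that a pair of readings differs only if

$$
U_{ij}[k]<p_{ij}\big(\kappa\,|x^+_{j,0}[k]-x^-_{j,0}[k]|\big).
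$$

Call the link open if $U_{ij}[k]<p_{ij}(LT^n)$. This realizes the flood on the same probability space.

Outside $B^+\cup B^-$, the two broadcasts of any node differ by at most $2\delta\le LT^n/\kappa$. Readings can then differ only on open links whose sender broadcasts different values. By induction on $k$, an uninformed agent has the same readings in both executions.

If the flood is incomplete, some agent therefore has the same estimate in both executions at sample $k_0+\ell$. That estimate cannot be within less than $\delta/2$ of both branches. Thus an incomplete flood implies $B^+\cup B^-$, and

$$
\mathbb P(B^+)+\mathbb P(B^-)\ge1/2 .
$$

One branch has $\|e_0(k_0\Delta,T)\|_2\ge\delta/4$. Lemma 5 gives a single admissible signal for which this happens in infinitely many windows. Since $T=T_*/2$, part 1 follows. ∎

#### 2.3.2 Proof of the upper bound

At a sampling instant $t$, after any correction, let $\rho(t)$ be the least $\rho\ge0$ such that

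$$
\bar x_{i,\mu}-\underline x_{i,\mu}\le\frac{2L\rho^{\,n-\mu}}{(n-\mu)!}\qquad\text{for all } i,\mu .
$$

Within block $b$, write $u_b=u(t_b)$ and $g(\theta)=u(t_b+\theta)-u_b$.

**Lemma 1.** *For every noise realization in $[-1,1]$, the following hold.*

1. *Each interval $[\underline x_{i,\mu},\bar x_{i,\mu}]$ contains $u^{(\mu)}$, and each record of block $b$ contains $u_b$. In particular, all errors of order $\mu$ are at most $2L\rho^{n-\mu}$.*
2. *$\rho(t+\Delta)\le\rho(t)+\Delta$.*
3. *There is $Q=Q(m)$ such that, if all records used by all agents in a correction of level $s$ have length at most $3h_s$, then $\rho\le QT_s$ after that correction.*

*Proof.* The initial intervals contain the true values, and (2) preserves this by Taylor's theorem. Suppose containment holds at $t_b$. Then $\underline g_i\le g\le\bar g_i$.

We claim that $\underline z_i\le\lceil u_b\rceil_h$ throughout the block. This is true initially. Suppose it holds for all agents at some sample of the first half. The projection $\Pi_j$ moves its argument toward $u(k\Delta)=u_b+g(\theta)$ without passing it. Hence

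$$
\min\{\underline z_j+\underline g_j-g,\ u_b\}\ \le\ x_{j,0}[k]-g\ \le\ \max\{\underline z_j+\underline g_j-g,\ u_b\}. \tag{7}
$$

The right side is at most $\lceil u_b\rceil_h$. For the leader, $x_{0,0}[k]-g=u_b$. Therefore every reading satisfies

$$
y_{ij}[k]-\bar\varepsilon_{ij}-\bar g_i\le x_{j,0}[k]-g\le\lceil u_b\rceil_h .
$$

Rounding up preserves this inequality, which proves the claim. Symmetrically, $\bar z_i\ge\lfloor u_b\rfloor_h$. So the record contains $u_b$.

Let $P$ interpolate $u$ at the $n$ starting times used in (5). These times and $t$ lie in an interval of length $nT_s$. By Rolle's theorem, each derivative of $u-P$ of order at most $m$ vanishes somewhere in that interval. Its $m$-th derivative is $L$-Lipschitz. Repeated integration gives $|(u-P)^{(\mu)}(t)|\le L(nT_s)^{n-\mu}$. Thus (5) contains $u^{(\mu)}(t)$, and part 1 follows by induction on $b$.

By (2) and the binomial theorem, a predicted interval has length at most $2L(\rho+\Delta)^{n-\mu}/(n-\mu)!$. Corrections only shrink intervals. This proves part 2.

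By scaling, $\sum_l|\psi_l^{(\mu)}(t)|$ is at most $T_s^{-\mu}$ times a constant depending on $m$. Under the hypothesis of part 3, the length of (5) is therefore at most $LT_s^{n-\mu}$ times such a constant. ∎

Set $\Lambda=4(Q+n)$, and let $s_0$ be the least integer with $2^{s_0}\ge8(\Lambda+1)^m$.

In a block of level $s$, call a link *open* at a sample of the first half if $\bar\varepsilon_{ij}(1-\xi_{ij}[k])\le h_s/2$. In the second half, use the condition $\bar\varepsilon_{ij}(1+\xi_{ij}[k])\le h_s/2$. The block is *successful* if, in each half separately, a flood from the leader along open links reaches all agents. Success depends only on the noise in that block.

**Lemma 2.** *If a block of level $s\ge s_0$ is successful and $\rho(t_b)\le\Lambda T_s$, then every record of that block has length at most $3h_s$.*

*Proof.* Write $h=h_s$ and $\rho=\rho(t_b)$. For $0\le\theta\le\tau$,

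$$
\bar g_i-\underline g_i\le\frac{2L}{n!}\big((\rho+\tau)^n-\rho^n\big)\le2L\tau(\rho+\tau)^m\le2^{-s}(\Lambda+1)^mh\le h/8 .
$$

We show that every agent reached by the first flood has $\underline z_i\ge\lfloor u_b\rfloor_h$. Let the sender $j$ be the leader or an agent with this property. By (7), $x_{j,0}[k]-g\ge\lfloor u_b\rfloor_h-h/8$. On an open link $(j,i)$,

$$
y_{ij}[k]-\bar\varepsilon_{ij}-\bar g_i\ge\lfloor u_b\rfloor_h-\frac h8-\frac h2-\frac h8>\lfloor u_b\rfloor_h-h .
$$

After rounding up, agent $i$ has the property too. It keeps it, since $\underline z_i$ never decreases. The second flood likewise gives $\bar z_i\le\lceil u_b\rceil_h$. Hence each record has length at most $3h$. ∎

An *epoch of level $s$* is a time interval of length $nT_s$ that starts at a block boundary. It contains exactly $n$ blocks of level $s$.

**Lemma 3.** *Suppose an epoch of level $s\ge s_0$ starts with $\rho\le\Lambda T_s/2$. Then $\rho\le\Lambda T_s=\Lambda T_{s+1}/2$ throughout the epoch. If its $n$ blocks of level $s$ are successful, it ends with $\rho\le\Lambda T_{s-1}/2$.*

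*Proof.* The first statement follows from part 2 of Lemma 1 and $n\le\Lambda/2$. Lemma 2 therefore applies to each successful block of level $s$. If all $n$ succeed, then $\rho\le QT_s$ after the last one. At the end of the epoch, $\rho\le(Q+n)T_s=\Lambda T_{s-1}/2$. ∎

We can now prove part 2 of Theorem 1.

*Probability of success.* Since $F\Delta\ge C_0T_*$ and $C_0\ge\kappa$, we have $h_s\ge L(4F\Delta)^n\ge2\kappa L(2T_*)^n$. By Assumption 1, links are open independently with probability at least $p_{ij}(L(2T_*)^n)$. By (6),

$$
\Phi\big(L(2T_*)^n\big)\le2T_*/\Delta\le2F/C_0 .
$$

After some deterministic block boundary $t'$, each half block thus contains at least $3n+5$ disjoint stretches, each of which completes the flood by itself with probability at least $1/2$. These events are independent. A block fails with probability at most $2^{-3n-4}$. Among $n$ given blocks, some block fails with probability at most

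$$
n\,2^{-3n-4}\le\beta:=4^{-n-2}.
$$

*A dominating Markov chain.* Divide the time after $t'$ into consecutive epochs. For the first, choose a level $s\ge s_0$ with $\Lambda T_s/2\ge\rho(0)+t'$. Mark an epoch as failed whenever one of its $n$ blocks of matching level fails. Using independent auxiliary coins, mark further epochs so that the conditional probability of failure, given the past, is exactly $\beta$.

After a failed epoch of level $s$, use level $s+1$. Otherwise use level $\max\{s-1,s_0\}$. By Lemma 3 and induction, $\rho\le\Lambda T_s$ throughout every epoch of level $s$.

Cut time into cells of length $nT_{s_0}$. An epoch of level $s_0+r$ occupies $2^r$ cells. Assign to a cell the state $(r,\alpha)$, where $\alpha\in\{0,\dots,2^r-1\}$ is its position in its epoch. These states form an irreducible Markov chain, which is aperiodic because of the loop at $(0,0)$. Its stationary distribution is

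$$
\pi(r,\alpha)=(1-2\zeta)\zeta^{\,r},\qquad \zeta=\frac{\beta}{1-\beta}\le4^{-n-1}.
$$

By stationarity, the probability of being in state $z$ at any step, starting from $z_0$, is at most $\pi(z)/\pi(z_0)$. Dominated convergence therefore gives

$$
\lim\ \mathbb E\,4^{nr}=(1-2\zeta)\sum_{r\ge0}(2\cdot4^n\zeta)^r\le2 .
$$

A window of length $F\Delta$ is covered by two consecutive cells. Consequently,

$$
\limsup_{t\to\infty}\ \mathbb E\max_{[t,t+F\Delta]}\rho^{2n}\le4(\Lambda T_{s_0})^{2n}. \tag{8}
$$

Here $T_{s_0}=2^{s_0+2}F\Delta$. Part 1 of Lemma 1 and Jensen's inequality give part 2 of the theorem, with $C_1=4(2^{s_0+2}\Lambda)^n$. ∎

## 3 Performance analysis

### 3.1 Fixed graphs with fast sampling

Let the graph be fixed, with every agent reachable from the leader. Give each link $(j,i)$ an independent exponential length of mean $\bar\varepsilon_{ij}$, with length zero on noiseless links. Let $Z$ be the largest shortest-path distance from the leader to an agent, and set

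$$
\Theta=\mathbb E Z,\qquad T_\Delta=(\Theta\Delta/L)^{1/(n+1)} .
$$

The next result concerns errors at single instants and covers every derivative.

**Theorem 2.** *Let Assumption 1 hold, let $\Theta>0$, and fix $K\ge1$. For all sufficiently small $\Delta$, with a threshold that may depend on the network, $L$, $m$, $\kappa$ and $K$, the following hold for $\mu=0,\dots,m$.*

1. *The protocol (2)–(5) with $F=\lceil2C_0T_\Delta/\Delta\rceil$ satisfies $\mathcal A_\mu(0)\le C_1L(3C_0T_\Delta)^{n-\mu}$.*
2. *Every protocol with $\mathcal A_0(0)\le KLT_\Delta^{\,n}$ satisfies $\mathcal A_\mu(0)\ge c_KLT_\Delta^{\,n-\mu}$, where $c_K=(384\kappa K)^{-n}/(4\,n!)$.*

Taking $K=1$ and $\mu=0$ gives a lower bound on the signal error of every protocol. Among protocols whose signal error has optimal order, the optimal error for derivative $\mu$ is therefore

$$
\mathcal A_\mu(0)\asymp L^{\frac{\mu+1}{m+2}}\,(\Theta\Delta)^{\frac{m+1-\mu}{m+2}}, \tag{9}
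$$

with constants independent of the network. The restriction on the signal error excludes agents that give up estimating $u$ in order to transmit at large amplitude.

*Proof.* Write $T=T_\Delta$ and $a=LT^n=\Theta\Delta/T$. As $\Delta\to0$, both $a$ and $\Delta/T$ tend to zero.

*Part 1.* For any amplitude $a'>0$, we have $p_{ij}(a')\ge1-e^{-a'/\bar\varepsilon_{ij}}$. The number of samples needed to cross a link is thus stochastically at most $1+w/a'$, where $w$ is its exponential length. Shortest paths have at most $N$ links. Markov's inequality gives $\Phi(a')\le N+2\Theta/a'$.

With $a'=L(2T)^n\ge2a$, this yields $\Delta\Phi(a')\le N\Delta+T\le2T$ for small $\Delta$. Hence $T_*\le2T$, and Theorem 1 applies.

*Part 2.* Attach to each noisy link an independent Poisson process of rate $1/\bar\varepsilon_{ij}$. Run a continuous flood that crosses a link at the first Poisson point after its sender is informed, and crosses noiseless links instantly. Its completion time has the law of $Z$.

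Restarting this flood from the leader shows that $\mathbb P(Z>x+x')\le\mathbb P(Z>x)\mathbb P(Z>x')$. Thus $\Theta\le x/\mathbb P(Z\le x)$ for $x>0$, and

$$
\mathbb P(Z>\Theta/2)\ge1/2. \tag{10}
$$

Set $\gamma=1/(384\kappa K)$ and $\ell=\lceil\gamma T/\Delta\rceil$. For small $\Delta$, we have $\ell\Delta\le2\gamma T\le T$. Branch any admissible signal at any $t_0=k_0\Delta$, with $\lambda=L$.

Call a branch *bad* if, at some sample $k\in\{k_0,\dots,k_0+\ell\}$,

$$
\|e_0(k\Delta,0)\|_2>2Ka\qquad\text{or}\qquad\|e_\mu(k\Delta,0)\|_2\ge c_KLT^{n-\mu}. \tag{11}
$$

We show that one branch is bad. Suppose the first alternative holds for neither. Under any coupling, the variable

$$
M_k=\max_{0\le j\le N}|x^+_{j,0}[k]-x^-_{j,0}[k]|
$$

then satisfies $\|M_k\|_2\le4Ka+2a\le6Ka$.

Define a random clock by $A_{k_0}=0$ and $A_{k+1}=A_k+2\kappa M_k$. Let $\varepsilon_0$ be the smallest positive noise bound. Given the past, the Poisson process of a noisy link has a point in $(A_k,A_{k+1}]$ with probability $1-e^{-2\kappa M_k/\bar\varepsilon_{ij}}$, independently across links. If $\kappa M_k\le\varepsilon_0/2$, this probability is at least $\kappa M_k/\bar\varepsilon_{ij}$.

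At such steps, use Lemma 4 to make the readings on a noisy link differ only when that Poisson point is present. At other steps, use any coupling. As long as $\kappa M_k\le\varepsilon_0/2$, induction shows that an agent whose readings differ before sample $k$ is informed by time $A_k$ in the continuous flood.

Since $\ell a\le2\gamma\Theta$,

$$
\mathbb E A_{k_0+\ell}\le12\kappa K\ell a\le\Theta/16,
\qquad\text{so}\qquad
\mathbb P(A_{k_0+\ell}>\Theta/2)\le1/8 .
$$

The probability that $\kappa M_k>\varepsilon_0/2$ at one of the $\ell$ steps is at most

$$
\ell\,(12\kappa Ka/\varepsilon_0)^2\le\Theta a\,(12\kappa K/\varepsilon_0)^2,
$$

which is at most $1/8$ for small $\Delta$.

By (10), with probability at least $1/4$ some agent has identical estimates in both executions at sample $k_0+\ell$. At that sample, the $\mu$-th derivatives of the branches differ by at least $2L\gamma^nT^{n-\mu}/n!$. The two expected errors therefore sum to at least $2c_KLT^{n-\mu}$. So one branch satisfies the second alternative in (11).

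Lemma 5 gives a signal that is bad in infinitely many windows. Since $\mathcal A_0(0)\le Ka$, the first alternative occurs in only finitely many of them. ∎

For comparison, the sampled protocol of [1] has a noise floor.

**Proposition 1.** *Consider the sampled protocol of [1], with gain $k_m\tilde L$ in its last equation. Let the leader links carry independent uniform noise of bound $\bar\varepsilon>0$, and let the other links be noiseless. Suppose agent $i$ hears the leader and $d_i$ other agents. For every $\Delta>0$, either $\mathcal A_m(0)=\infty$ or*

$$
\mathcal A_0(0)\ge\frac{\bar\varepsilon L}{(2d_i+1)\,k_m\tilde L}.
$$

*Proof.* The last equation is

$$
x_{i,m}[k+1]=x_{i,m}[k]-\Delta k_m\tilde L\,\operatorname{sign}\big(\chi_i[k]-\bar\varepsilon\xi_{i0}[k]\big),
$$

where $\chi_i=\sum_j(x_{i,0}-x_{j,0})+x_{i,0}-u$. The conditional mean of the sign has modulus at most $|\chi_i|/\bar\varepsilon$.

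Take $u=Lt^n/n!$. If the mean error of $x_{i,m}$ stays bounded, then $\mathbb E x_{i,m}$ must grow by $L\Delta$ per sample on average. This forces $\limsup_k\mathbb E|\chi_i[k]|\ge\bar\varepsilon L/(k_m\tilde L)$. Finally, $|\chi_i[k]|\le(2d_i+1)e_0(k\Delta,0)$. ∎

### 3.2 Operation without network information

**Corollary 1.** *Let Assumption 1 hold and let all links have the same noise bound $\bar\varepsilon>0$. There is one anonymous protocol, depending only on $m,L,R,\Delta,\bar\varepsilon$, such that on every fixed directed graph in which the leader reaches all agents,*

$$
\mathcal A_\mu(T_*)\le CL\big(T_*\log^2(2N)\big)^{n-\mu},\qquad\mu=0,\dots,m,
$$

*where $C$ depends only on $m$ and $\kappa$.*

*Proof.* Put $T_\circ=\max\{\Delta,(\bar\varepsilon\Delta/L)^{1/(n+1)}\}$. Some link from the leader must open during a flood, so $\Phi(a)\ge\bar\varepsilon/(2Na)$. The expected wait for each newly informed agent is at most $\max\{1,\bar\varepsilon/a\}$, so $\Phi(a)\le3N\max\{1,\bar\varepsilon/a\}$. Therefore

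$$
T_\circ/(2N)\le T_*\le3NT_\circ. \tag{12}
$$

For $l\in\mathbb Z$, let $P_l$ be the power of two in $[4(1+|l|)^2,8(1+|l|)^2)$. Since $\sum_l1/P_l<1$, Kraft's inequality provides disjoint residue classes of sample indices, one modulo each $P_l$.

On class $l$, run a copy of (2)–(5) with step $P_l\Delta$ and parameter $F_l=\lceil2^lT_\circ/\Delta\rceil$. Propagate every copy's intervals to every sample, starting from $[-R,R]$ at time zero. Intersect them to obtain the intervals used for the projection and the midpoints. At unassigned samples, broadcast the midpoint. Only finitely many copies have started by any given time.

Lemmas 1–3 still hold for each copy, because they require only that the projection interval contain $u(k\Delta)$. On a fixed graph, (6) shows that the horizon for step $P_l\Delta$ is at most $P_lT_*$.

Choose $l$ with $C_0T_*\le2^lT_\circ<2C_0T_*$. Then (8) holds for copy $l$, with $F_lP_l\Delta\le3C_0P_lT_*$ in place of $F\Delta$. Between its samples, its radius $\rho$ grows by at most $P_l\Delta$. By (12), $P_l=O(\log^2(2N))$. The errors are bounded by the lengths of this copy's intervals, which proves the claim. ∎

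**Remark 1.** If the noise respects its bounds but is otherwise adversarial, the intervals remain valid by Lemma 1. Suppose the graph is fixed, every agent is within $F$ links of the leader, and all bounds are at most $\bar\varepsilon$. Every block with $h_s\ge4\bar\varepsilon$ is then successful. Lemma 3 shows that, after a finite time, the errors are $O(LT^{n-\mu})$ with $T=\max\{F\Delta,(\bar\varepsilon/L)^{1/n}\}$.

### 3.3 Gaussian noise

Gaussian readings never certify a bound, so the protocol (2)–(5) does not apply. On graphs of bounded degree, the optimal error can still be determined.

**Theorem 3.** *Let the graph among the agents be fixed, undirected and connected, with at least one agent hearing the leader. Let every node, including the leader, have at most $d$ neighbors, and let $D$ be the largest distance from the leader. Replace the noise in (1) by independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma>0$, and put*

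$$
T_G=\max\big\{D\Delta,\ (\sigma^2D\Delta/L^2)^{1/(2n+1)}\big\}.
$$

*There are $c,C>0$, depending only on $m$ and $d$, such that:*

1. *For every protocol, some admissible signal satisfies $\limsup_t\mathbb P\big(e_0(t,T_G)\ge cLT_G^{\,n}\big)\ge1/4$.*
2. *Some protocol, which uses knowledge of the network, satisfies for every admissible signal*
$$
\liminf_t\ \mathbb P\big(e_\mu(t,T_G)\le CLT_G^{\,n-\mu}\text{ for all }\mu\big)\ge9/10 .
$$

*Proof of part 1.* Set $\gamma=1/(66ed)$, $T=\gamma T_G$, $a=LT^n$ and $\ell=\lfloor T/\Delta\rfloor$. Branch at $(k_0+\ell)\Delta-T$ with $\lambda=L/2$. The final separation is $\delta=a/n!$. Define $B^\pm$ as in Section 2.3.1.

From sample $k_0$ on, clip every broadcast to the interval of radius $a$ centered at $(v^++v^-)/2$. Outside $B^\pm$, this does not change the corresponding execution. Choose the branch by a fair random sign $S$. Condition on the seed and on all readings before $k_0$, which are independent of $S$.

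The remaining readings form a Bayesian network. The parents of $y_{ij}[k]$ are the earlier readings of $j$, or $S$ if $j=0$. We use Lemma 6. The $\chi^2$ divergence between two Gaussian laws with means in the clipping interval is at most $e^{4a^2/\sigma^2}-1$. So each reading has contraction coefficient at most

$$
\min\{1,e^{4a^2/\sigma^2}-1\}\le\eta:=6a^2/\sigma^2 .
$$

Fix an agent at distance $D$. A path from $S$ to one of its readings uses $l\ge D$ links at increasing samples. There are at most $d^l\binom{\ell}{l}$ such paths of length $l$.

If $T_G=D\Delta$, then $\ell<D$ and there is no path. Otherwise $\ell\eta\le6\gamma D$, and

$$
\sum_{l\ge D}d^l\binom{\ell}{l}\eta^l\le\sum_{l\ge1}(6ed\gamma)^l=\frac1{10}.
$$

The agent's readings therefore carry at most $(\log2)/10$ nats about $S$. By Pinsker's inequality, their laws under the two branches are at total variation distance at most $\sqrt{(\log2)/5}<1/2$.

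The test that selects the branch nearer to the agent's final estimate thus has error probabilities summing to more than $1/2$. An error of this test implies $B^\pm$ for the original protocol. Lemma 5 completes the proof, with $c=\gamma^n/(2\,n!)$.

*Proof of part 2.* The construction follows the pattern of anytime communication [20]. Divide time into frames $[b\tau,(b+1)\tau)$, where now $\tau\asymp C_2T_G$ is a multiple of $\Delta$. The constant $C_2=C_2(m,d)$ is chosen last. Put $a=LT_G^{\,n}$ and $h=L\tau^n$.

*Binary links.* In each frame, agent $i$ holds a polynomial $P_i$ of degree at most $m$ and uses its derivatives as estimates for $\mu\ge1$. It broadcasts $P_i(k\Delta)+\omega a(-1)^k$, where $\omega=\pm1$ is the bit being sent.

An $n$-th difference of $n+1$ readings eliminates $P_i$. Up to a known sign, it leaves $2^na\omega$ plus Gaussian noise of variance at most $4^n\sigma^2$. Averaging $\lceil4\sigma^2/a^2\rceil$ disjoint differences gives a binary symmetric channel with error probability below $1/10$. Addressing all neighbors in turn takes time $O(\Delta+\Delta\sigma^2/a^2)=O(T_G/D)$.

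Choose as root an agent that hears the leader. The agents' graph is connected and covered by $d$ balls of radius $D$, so its diameter is $O(dD)$. Also, $\log N=O_d(D)$. By Lemma 7(a), for large $C_2$ the root can deliver any fixed number of bits to all agents within one frame. The failure probability, given the past, is at most $1/500$.

*Encoding the leader.* From its readings of the leader in frame $b-1$, the root estimates $u(b\tau)$. With $M=\lfloor\tau/(n\Delta)\rfloor$, it averages $M$ Lagrange extrapolations on disjoint sets of $n$ samples spaced by $M\Delta$. The bias is $O_m(h)$. The noise is Gaussian, independent between frames, and has standard deviation $O_m(\sigma\sqrt{\Delta/\tau})=O_m(h)$.

Round this estimate to $hw_b$ with $w_b\in\mathbb Z$, and set $w_b=0$ for $b\le0$. Encode the $n$-th backward difference of $w_b$ by a sign, its modulus in unary and a stop symbol. Put the word in a queue that releases $B$ symbols per frame, padded with blanks.

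Apart from the first $n$ words, the word lengths are bounded by a stationary sequence with mean $O_m(1)$. The queue fails to empty in frame $b$ only if, for some $l$, the last $l$ words have total length above $lB$. By Lemma 7(c), a constant $B=B(m)$ makes this probability at most $1/100$ for large $b$. The first $n$ words contribute a vanishing amount to the averages that include them.

*Decoding.* Encode the successive groups of $B$ symbols with the tree code of Lemma 7(b), and deliver one code symbol per frame. Its size depends only on $m$, so $C_2$ can now be fixed.

Nearest-codeword decoding recovers the entire sequence if every final segment of frames has a failure fraction below $1/4$. Failures are dominated by independent Bernoulli variables of mean $1/500$. By Lemma 7(c), this condition holds with probability at least $99/100$.

For large $b$, all agents therefore know $w_1,\dots,w_b$ at the end of frame $b$ with probability at least $0.98$. In frame $b+1$, each takes $P_i$ to interpolate its decoded values of $hw_{b-m},\dots,hw_b$. The interpolation bound in Lemma 1 and Markov's inequality give errors $O(L\tau^{n-\mu})$ throughout that frame, with probability at least $0.97$. A window of length $T_G$ meets at most two frames. ∎

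## 4 Examples

By (9), comparing fixed networks under fast sampling amounts to computing $\Theta$. In Table 2, all noisy links have bound $\bar\varepsilon$, and $H_N=\sum_{l=1}^N1/l$.

| Network | $\Theta/\bar\varepsilon$ |
|---|---|
| Connected undirected graph, noise only on the $q$ leader links | $1/q$ |
| Path with the leader at one end | $N$ |
| Star centered at the leader | $H_N$ |
| Complete graph, including the leader | $2H_N/(N+1)$ |
| Depth $D$, at most $d$ outgoing links per node | $\asymp D$, with constants depending on $d$ |
| $G$ stages in series, each with $M$ parallel directed two-link paths | $\asymp G/\sqrt M+H_{GM}$ |

*Table 2. Mean flooding times.*

The first four entries follow by adding the mean waiting times between successive arrivals. For the fifth, exponential tail bounds on shortest paths and $\log N=O_d(D)$ give the upper bound. The probability that some path from the leader with at least $D$ links has length below $x\bar\varepsilon$ is at most $\sum_{l\ge D}(dx)^l/l!$, which gives the lower bound.

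In the last network, crossing one stage takes mean time $\asymp\bar\varepsilon/\sqrt M$, and the slowest link into a middle node contributes $\bar\varepsilon H_{GM}$. The hop distance between the ends is $2G$, and the resistance of the underlying undirected graph between them is $2G/M$. For $M$ large and $G$ much larger, neither quantity has the order of $\Theta/\bar\varepsilon$.

The first experiment of [1] has $m=1$, three agents hearing the leader, and uniform noise of bound $0.1$. Thus $\Theta=1/30$. As $\Delta\to0$, the optimal signal and derivative errors have orders $L^{1/3}(\Delta/30)^{2/3}$ and $L^{2/3}(\Delta/30)^{1/3}$.

## 5 Conclusions

Under Assumption 1, the optimal accuracy of distributed differentiation is set by the time that a random flood needs to cover the network. No knowledge of the topology or of the leader's identity improves on an anonymous interval protocol with one suitably chosen parameter by more than a constant factor.

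That protocol needs a common sample counter and valid noise and initial bounds. Its number of stored records grows logarithmically with time. The constants in our proof are large, and we make no claim about performance at a particular finite sampling rate. Two questions remain open: whether the logarithm in Corollary 1 is necessary, and which graph quantity governs Gaussian noise when degrees are unbounded.

## Appendix A: Auxiliary results

**Lemma 4 (coupling).** *Let Assumption 1 hold, and let two signals agree at all samples before $k_0$. Their executions can be coupled with the same seed and the same readings before $k_0$. At each later step, given the past, the pairs of readings are independent across links and differ with probability at most*

$$
p_{ij}\big(\kappa\,|x^+_{j,0}[k]-x^-_{j,0}[k]|\big).
$$

*The disagreements can be confined to any prescribed events that are conditionally independent across links and have at least these conditional probabilities.*

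*Proof.* Proceed by induction on $k$. Given the past, the two laws of a reading have total variation distance at most the displayed quantity. Thin the prescribed event with an independent coin so that its probability equals that distance. On the thinned event, draw the readings from the two residual laws of a maximal coupling. Off it, draw one common reading from their overlap. Both marginal laws are correct. ∎

**Lemma 5 (concatenation).** *Fix a protocol, $T>0$, $\lambda\in(0,L]$ and an unbounded set of branching times. For each such time $t_0$, consider a property determined by the signal and the law of the execution up to $t_0+T$. Suppose that, for every admissible $v$ and every $t_0$, one branch has this property. Then some admissible signal has it for infinitely many $t_0$.*

*Proof.* Choose branching times more than $T$ apart. Starting from $v=0$, replace the signal at each of them by a branch with the property. The limiting signal is admissible. By causality, later replacements do not affect earlier windows. ∎

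**Lemma 6** ([16, Theorems 3 and 5, Corollary 7]). *Consider a finite Bayesian network with source $S$ and Polish alphabets. Let $\eta_v$ be the Kullback–Leibler contraction coefficient of the channel from the parents of node $v$ to $v$. For a set of nodes $V$ and a finite-valued $S$,*

$$
I(S;V)\le H(S)\sum_{\text{paths }S\to V}\ \prod_{v\text{ on the path},\ v\ne S}\eta_v .
$$

*Each $\eta_v$ equals the supremum, over input laws, of the squared maximal correlation between input and output.*

The squared maximal correlation is at most $\chi^2(P_{XY}\|P_X\otimes P_Y)$. By convexity, this is at most the largest $\chi^2$ divergence between two output laws. This is the bound used in Theorem 3.

**Lemma 7.** *The following results are known.*

*(a) [21] On an $N$-node network of maximum degree $d$, a noiseless protocol of $r$ rounds, with one bit per link and round, can be simulated over independent binary symmetric channels of error probability at most $1/10$. The simulation takes $O_d(r+\log N)$ rounds and fails with probability $e^{-\Omega(r)}$.*

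*(b) [22] Every finite alphabet admits a causal symbol-by-symbol encoding into a larger finite alphabet with the following property. If two input sequences of equal length first differ at the $l$-th position from the end, their encodings differ in at least $l/2$ of the last $l$ positions.*

*(c) (Maximal ergodic inequality.) For a stationary nonnegative sequence $(Y_b)$ and $x>0$,*

$$
\mathbb P\Big(\sup_{l\ge1}\frac1l\sum_{j=0}^{l-1}Y_{b-j}>x\Big)\le\frac{\mathbb E Y_0}{x}.
$$
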